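# Exact minimax and posterior contraction rates for level curves in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let an $\alpha$-Hölder function on the unit square be observed in Gaussian white noise. Li and Ghosal showed that the posterior of a level curve contracts in the Hausdorff metric at the rate $(\log n/n)^{\nu\alpha/(2\alpha+2)}$ if the function satisfies an error bound with exponent $\nu$ at all nearby levels. We find the minimax rate, up to constants, for every $\alpha>0$ and $0<\nu\le1$. We assume that the curve stays away from the boundary and, for the lower bounds, that the constants defining the class are not too restrictive. The rate of Li and Ghosal is optimal exactly when $\nu=1\le\alpha$ or $\min(\alpha,3)\le1/\nu\le\alpha$. Otherwise it can be improved by a power of $n$ or of $\log n$. When $\alpha\nu<1$, the logarithm can be removed and nothing more can be gained. To prove this, we hide a long ridge by cancelling its statistical trace at successive scales, without creating local extrema. For known smoothness, a conjugate posterior, post-processed when $\alpha\nu<1$, attains all the rates.

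**Keywords and phrases:** Level curves, Hausdorff metric, minimax lower bound, posterior contraction, unpredictable paths.

## 1. Introduction

A contour map describes a function $f$ of two variables through its level curves $\{x:f(x)=c\}$. The Hausdorff metric is a natural loss for estimating such a curve, because it notices every missing or spurious branch, however thin.

The usual analysis passes through the $L^\infty$-distance. Suppose that, for levels $c'$ near $c$, a point $x$ lies within a multiple of $|f(x)-c'|^\nu$ of $\{f=c'\}$. Then replacing $f$ by $g$ moves the curve by at most a multiple of $\|g-f\|_\infty^\nu$. This was shown by Cuevas et al. [10] for $\nu=1$, which is also the setting of Chen et al. [8]. Li and Ghosal [14] allowed a general $\nu$ and obtained a posterior contraction rate that in the plane equals
$$(\log n/n)^{\nu\alpha/(2\alpha+2)}.\tag{1}$$
They argued that it is optimal for $\nu=1$, but did not prove a minimax lower bound. The minimax Hausdorff rates of Tsybakov [18] and Singh et al. [17] concern other classes, whose shape conditions exclude thin ridges. Those of Rigollet and Vert [16] concern the measure of the symmetric difference.

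We determine how far (1) can be improved for curves away from the boundary. There are two sources of improvement. First, a sufficiently smooth function that satisfies the error bound with $1/\nu$ in $(1,2)$ or $(2,3)$ automatically satisfies it with a better exponent. An example shows that there are no further gaps of this kind. Second, the error bound forbids local extrema. If $\alpha\nu<1$, the curve can be displaced substantially only along a long ridge or valley, and averaging the noise along it removes the logarithm.

The main difficulty is the matching lower bound for $\alpha\nu<1$. It requires a ridge that is undetectable although its signal-to-noise ratio per cell is constant. In three or more dimensions, a lattice path can be hidden in this way by the unpredictable paths of Benjamini et al. [4]. In the planar lattice with a known background, it cannot: a path of length $m$ is detectable as soon as its mean is of larger order than $(\log m)^{-1/2}$. See Arias-Castro et al. [2], Chatterjee and Zeitouni [7], and also Berger and Peres [5]. These results suggest that a further logarithmic gain should be available for level curves.

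We show that there is no such gain, because the background is unknown. We let the ridge wander, as in Häggström and Mossel [12], and tilt the law of the background to cancel the low-degree moments that the ridge produces. We then repeat the operation at larger and larger scales. Matching moments is a standard device for lower bounds (Lepski et al. [13]), and percolation with prescribed low-order moments was studied by Benjamini et al. [3]. To our knowledge, the multiscale cancellation and its realization by functions without local extrema are new.

Section 2 describes the function class and two geometric lemmas. Section 3 gives the rates, and Section 4 gives the consequences for credible regions. The proofs are in Section 5.

## 2. Preliminaries

### 2.1. Notations and definitions

The data $\mathbb D_n$ are given by $dY(x)=f(x)\,dx+n^{-1/2}dW(x)$, $x\in[0,1]^2$. We write $\mathrm P_f$ and $\mathrm E_f$ for their law and expectation. The Hölder norm $\|f\|_{\alpha,\infty}$ uses derivatives of order strictly smaller than $\alpha$. The distance from a point to a set is $d(x|B)$, and Haus is the Hausdorff distance.

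We take the level to be zero and put $\mathcal L(f)=\{f=0\}$. An estimator is a random nonempty compact set, and an empty estimate is replaced by a fixed point of the square. Positive constants $C$ and $\kappa$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line but do not depend on $n$ or $f$.

### 2.2. Level curves

Let $\mathcal F=\mathcal F(\alpha,\nu,M,A,\delta)$ consist of all $f$ with $\|f\|_{\alpha,\infty}\le M$ and $\mathcal L(f)\neq\varnothing$ that satisfy the following conditions.

**(A)** $d(x|\{f=c'\})\le A|f(x)-c'|^\nu$ whenever $|f(x)|\le\delta$ and $|c'|\le\delta$.

**(B)** $|f|>\delta$ on the boundary of $[0,1]^2$.

Up to the values of the constants, (A) is Assumption (A1) of [14]. The class is empty if $\nu>1$, as one sees by passing from level $0$ to level $\delta$ in many equal steps. We therefore put $p=1/\nu\ge1$.

If $f\in\mathcal F$, $g$ is continuous and $e=\|g-f\|_\infty\le\delta$, then
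$$\mathrm{Haus}(\mathcal L(g),\mathcal L(f))\le Ae^\nu.\tag{2}$$
Indeed, $|f|\le e$ on $\mathcal L(g)$. Conversely, within $Ae^\nu$ of a zero of $f$ there are points where $f=e$ and $f=-e$, and $g$ vanishes between them.

**Lemma 2.1.** *Let $p<\min(\alpha,3)$. There is $\kappa>0$ such that, for $f\in\mathcal F$ and $|f(x)|\le\delta/2$, at least one of the following holds:*

*(i) $\|\nabla f(x)\|\ge\kappa$;*

*(ii) $p\ge2$, and the Hessian at $x$ has one eigenvalue at least $\kappa$ and one at most $-\kappa$.*

*Consequently (A) holds, with other constants, with exponent $1$ if $p<2$ and with exponent $1/2$ if $p\ge2$.*

For $p>\alpha$ we replace the $L^\infty$-norm by a weaker one. Divide the square into closed cells of side $h$. A *chain* is a sequence of $k$ distinct cells in which consecutive cells touch. For continuous $g$, put
$$\|g\|_*=\max_{\text{chains}}\frac1k\sum_{Q\in\text{chain}}\max_Q|g|.$$
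Let $P(g)$ be the union of the chains with $\sum_Q\max_Qg\ge0$, and let $N(g)$ be the union of those with $\sum_Q\min_Qg\le0$. Define $\mathcal L^*(g)=P(g)\cap N(g)$. Scanning over connected sets is familiar from cluster detection; see Arias-Castro et al. [1].

**Lemma 2.2.** *If $f\in\mathcal F$, $\|g-f\|_*\le\delta/2$ and $kh$ is sufficiently small, then*
$$\mathrm{Haus}(\mathcal L^*(g),\mathcal L(f))\le A\|g-f\|_*^\nu+\sqrt2\,kh.$$

### 2.3. Wavelets on $[0,1]^2$

For $h=2^{-J}$, let $\phi_i$, $1\le i\le h^{-2}$, be the tensor-product scaling functions at level $J$ of a boundary-corrected wavelet basis of regularity greater than $\alpha$; see Cohen et al. [9] and Giné and Nickl [11]. We use the following standard facts.

(i) The $\phi_i$ are continuous and orthonormal, and $\|\phi_i\|_\infty\lesssim h^{-1}$.

(ii) Each support meets a bounded number of cells, and each cell meets a bounded number of supports.

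(iii) The projection of $f$ on their span is within $C\|f\|_{\alpha,\infty}h^\alpha$ of $f$ in $L^\infty$.

## 3. Minimax and posterior contraction rates for level curves

Put $\gamma=\alpha/(2\alpha+2)$ and define $r_n$ as follows.

| Case | Range of $p=1/\nu\ge1$ | $r_n$ |
|---|---|---|
| (a) | $p<\min(\alpha,2)$ | $(\log n/n)^{\gamma}$ |
| (b) | $2\le p<\min(\alpha,3)$ | $n^{-\gamma/2}$ |
| (c) | $\min(\alpha,3)\le p\le\alpha$ | $(\log n/n)^{\gamma/p}$ |
| (d) | $p>\alpha$ | $n^{-\gamma/p}$ |

**Theorem 3.1.** *For every $\alpha>0$, $0<\nu\le1$ and $M>0$, there are $A_0,\delta_0,\kappa>0$ such that, for $A\ge A_0$, $0<\delta\le\delta_0$ and all large $n$,*
$$\inf_{\hat{\mathcal L}}\sup_{f\in\mathcal F}\mathrm P_f\big(\mathrm{Haus}(\hat{\mathcal L},\mathcal L(f))\ge\kappa r_n\big)\ge\tfrac14.$$

For the upper bound, use the prior $f=\sum_i\theta_i\phi_i$ with independent standard normal $\theta_i$. Take $h\asymp(\log n/n)^{1/(2\alpha+2)}$ in cases (a) and (c), and $h\asymp n^{-1/(2\alpha+2)}$ in cases (b) and (d). Let $\mathcal T=\mathcal L^*$, with $k=\lceil\log n\rceil$, in case (d), and $\mathcal T=\mathcal L$ otherwise. Applying a map to draws from a conjugate posterior is in the spirit of Lin and Dunson [15].

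**Theorem 3.2.** *For all $\alpha,M,A,\delta>0$ and $0<\nu\le1$,*
$$\sup_{f_0\in\mathcal F}\mathrm E_{f_0}\int\mathrm{Haus}(\mathcal T(f),\mathcal L(f_0))\,d\Pi(f|\mathbb D_n)\lesssim r_n.$$
*The risk of $\mathcal T(\tilde f)$, where $\tilde f$ is the posterior mean, obeys the same bound. Hence the minimax risk is of exact order $r_n$ when $A\ge A_0$ and $\delta\le\delta_0$.*

**Remark 3.1.** The rate (1) is optimal in case (c), and in case (a) with $p=1$. It is too large by the factor $(\log n)^{\gamma/p}$ in case (d), and in case (b) with $p=2$. In the remaining situations it is too large by a power of $n$. Even for $\nu=1$, it is optimal only if $\alpha\ge1$.

**Remark 3.2.** Condition (B) is needed only for the upper bounds that use Lemma 2.1. By that lemma and Theorem 3.1 of [14], the spike-and-slab posterior of Li and Ghosal attains $r_n$ in cases (a) and (c) without knowledge of $\alpha$. We do not study adaptation in the other two cases.

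## 4. Optimal size of credible regions

**Theorem 4.1.** *Let $A\ge A_0$ and $\delta\le\delta_0$.*

*(i) For any $K_n\to\infty$, the Hausdorff ball with center $\mathcal T(\tilde f)$ and radius $K_nr_n$ has coverage for $\mathcal L(f_0)$ and expected credibility for $\mathcal T(f)$ tending to one, uniformly over $f_0\in\mathcal F$. Outside case (b), a large constant $K_n$ suffices.*

*(ii) For large $n$, any region with coverage at least $0.9$ throughout $\mathcal F$ has Hausdorff diameter at least $\kappa r_n$ with probability at least $0.1$ under some $f_0\in\mathcal F$.*

## 5. Proofs

### 5.1. Upper bounds

*Proof of Lemma 2.1.* For small $s$, (A) gives points within distance $s$ of $x$ where $f=f(x)\pm(s/A)^p$. If $p<2$, Taylor's formula gives
$$(s/A)^p\le\|\nabla f(x)\|s+Cs^{\min(\alpha,2)}.$$
Fixing a small $s$ proves (i).

If $p\ge2$, let $\lambda_+$ be the positive part of the largest eigenvalue of the Hessian, and $\lambda_-$ the negative part of the smallest. For both signs,
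$$(s/A)^p\le\|\nabla f(x)\|s+\lambda_\pm s^2/2+Cs^{\min(\alpha,3)}.$$
Fixing a small $s$ proves that (i) or (ii) holds.

By (B), $x$ is bounded away from the boundary. Move a small distance $s$ along the gradient in case (i), or along an eigenvector in case (ii), oriented so that the linear term has the desired sign. This raises or lowers $f$, as we choose, by at least a multiple of $s$ or $s^2$ respectively. The intermediate value theorem gives the last assertion. $\square$

*Proof of Lemma 2.2.* Put $e=\|g-f\|_*$ and let $x\in\mathcal L^*(g)$. The two defining chains through $x$ contain a point where $f\ge-e$ and a point where $f\le e$. Hence $|f|\le e$ somewhere within $\sqrt2kh$ of $x$, and (A) bounds $d(x|\mathcal L(f))$.

Conversely, let $f(x)=0$, and choose $x_\pm$ within $Ae^\nu$ of $x$ with $f(x_\pm)=\pm e$. Among the cells meeting $\{f\ge e\}$, take the connected cluster containing $x_+$. A maximizer of $f$ on this cluster is a local maximizer on the square, so by (A) its value is at least $\delta$. It is therefore bounded away from $x_+$, and the cluster contains a chain through $x_+$. On this chain $\sum_Q\max_Qg\ge ke-ke=0$, so $x_+\in P(g)$.

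Likewise $x_-\in N(g)$. The closed sets $P(g)$ and $N(g)$ cover the square, so the segment from $x_-$ to $x_+$ meets their intersection. $\square$

*Proof of Theorem 3.2.* The posterior coefficients are independent and normal, with means $n(n+1)^{-1}\int\phi_i\,dY$ and variance $(n+1)^{-1}$. Let $g$ be a posterior draw or the posterior mean. Under the joint law of the data and $g$, every cell $Q$ satisfies
$$\max_Q|g-f_0|\lesssim h^\alpha+\frac1{h\sqrt n}\sum_{i:\ \operatorname{supp}\phi_i\cap Q\ne\varnothing}|Z_i|,\tag{3}$$
where the $Z_i$ are independent standard normal. Events of probability $O(1/n)$ may be ignored, so assume $\max_i|Z_i|\lesssim\sqrt{\log n}$. Cases (a) and (c) now follow from (2) and Lemma 2.1.

In case (d), there are at most $h^{-2}8^k$ chains. Each involves at most $Ck$ indices, and each index is counted a bounded number of times. Since $\mathrm E\exp|Z_i|\le3$, the sum of $|Z_i|$ over these indices exceeds $Kk$ with probability at most $3^{Ck}\exp(-Kk)$. For a large constant $K$, a union bound gives $\|g-f_0\|_*\lesssim h^\alpha$ with probability $1-O(1/n)$. Lemma 2.2 applies, and $kh\ll h^{\alpha/p}\asymp r_n$.

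In case (b), let $S=\{|f_0|\le\delta/2,\ \|\nabla f_0\|\le h\}$. By Lemma 2.1, the Hessian has a bounded inverse on $S$. Thus two points of $S$ within a small fixed distance are in fact within $Ch$. It follows that the $h$-neighborhood of $S$ meets a bounded number of cells. Let $e_1$ be the supremum of $|g-f_0|$ on this neighborhood, and let $e_2=\|g-f_0\|_\infty$. By (3), $\mathrm Ee_1\lesssim h^\alpha$ and $e_2\lesssim h^\alpha\sqrt{\log n}\ll h^2$.

Let $x$ be a zero of $g$ or of $f_0$. If $x\in S$, then $f_0$ takes both values $\pm e_1$ within $C\sqrt{e_1}\le h$ of $x$. If $x\notin S$, it takes both values $\pm e_2$ within $4e_2/h$, along the gradient. In either event both functions vanish within that distance. The Hausdorff error is therefore at most $C\sqrt{e_1}+4e_2/h$, whose mean is $O(h^{\alpha/2})$. $\square$

### 5.2. Lower bounds in cases (a)–(c)

For Theorem 3.1 it suffices to find two priors on $\mathcal F$ with the following properties. The marginal laws of the data are within total variation distance $1/2$, and every curve from the first prior is at Hausdorff distance at least $2\kappa r_n$ from every curve from the second.

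Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$. With $x_0=(1/2,1/2)$, use the polar coordinates
$$x=x_0+(1/4+t/8)(\cos y,\sin y).$$
To a function $F(t,y)$ on $[-1,1]\times\mathbb R/2\pi\mathbb Z$, associate
$$f=\kappa_0\{\chi(t)F+(1-\chi(t))\operatorname{sgn}t\}.\tag{4}$$
On $|t|\le1$, these coordinates change distances, areas and Hölder norms by bounded factors.

**Lemma 5.1.** *Suppose that $F$ is $C^1$, $\|F\|_{\alpha,\infty}\le C$, $|F(0,\cdot)|\le Cr$, and*
$$\|\nabla F\|\ge\kappa r^{p-1},\qquad F(t+s,y)-F(t,y)\ge\kappa s^p\quad\text{for }s\ge Cr.$$
*There are $\kappa_0,A_0,\delta_0>0$, not depending on $r$ or $F$, such that $f\in\mathcal F$ whenever $A\ge A_0$, $\delta\le\delta_0$ and $r$ is small. Moreover, $f$ and $F$ have the same zeros.*

*Proof.* For small $r$, the function $F\operatorname{sgn}t$ is bounded below by a positive constant on $|t|\ge1/4$. This gives (B) and the assertion on zeros. It also confines $\{|f|\le\delta\}$ to $|t|<1/4$.

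Let $z$ be a point of this band, and let $s\le1/4$. On the closed disc of radius $s$ about $z$, the function $z'\mapsto F(z')-\kappa r^{p-1}\|z'-z\|/2$ has no interior maximum. Hence $F$ exceeds $F(z)$ by at least $\kappa r^{p-1}s/2$ somewhere on the disc. This is at least a multiple of $s^p$ if $s\le Cr$. For $s\ge Cr$, the increment condition gives the same conclusion.

The argument also applies to decreases of $F$. The intermediate value theorem yields (A), and a small $\kappa_0$ gives $\|f\|_{\alpha,\infty}\le M$. $\square$

Put $\sigma_r(t)=|t|^p\operatorname{sgn}t+r^{p-1}t$. It satisfies the conditions of Lemma 5.1 if $p=1$ or $p\ge\alpha$. Below, $\eta>0$ is a sufficiently small constant.

*Proof of Theorem 3.1 in cases (a) and (c).* For $\delta\le1/2$, condition (A) weakens as $p$ increases. It is therefore enough to treat $p=1\le\alpha$, $p=\alpha$ and $3\le p\le\alpha$. Put
$$h=(\log n/n)^{1/(2\alpha+2)},\qquad r=h^{\alpha/p}\le h,\qquad\Lambda=r^{1/\alpha}\ge h,$$
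and let $y_i=6i\Lambda$ for $1\le i\le1/\Lambda$. In the first two situations, take $F_0=\sigma_r$ and $t_*=0$.

In the third, take $t_*=r$ and choose smooth functions $a,b,b_1$ as follows.

- $|a|\le3$, with $a=-3$ on $[-1,1]$ and $a=3$ outside $(-2,2)$. It is monotone on the two intervals in between.
- $b$ and $b_1$ are supported in $(-3,3)$, and on $[-2,2]$ they are given by $b(v)=2+2\int_0^v|a'|$ and $b_1(v)=v$.

For $v=(y-y_i)/\Lambda\in[-3,3]$, set
$$F_0=t^3+r^2a(v)t+r^3b(v)+r^{p-1}\Lambda b_1(v).$$
Elsewhere set $F_0=t^3+3r^2t$. If $|t|\le2r$ and $|v|\le2$, then
$$\partial_yF_0=\Lambda^{-1}r^2(a't+2r|a'|)+r^{p-1}\ge r^{p-1}.$$
At all other points, $\partial_tF_0\ge3r^2\ge r^{p-1}$. The Hölder norm is bounded because $\Lambda^{-\alpha}=1/r$, and the increments in $t$ are at least $s^3/4-3r^2s$. Thus Lemma 5.1 applies to $F_0$.

In all three situations, let
$$F_i=F_0-\eta r^p\chi((t-t_*)/h)\,\chi((y-y_i)/h).$$
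The perturbation has Hölder norm $O(\eta)$ and gradient $O(\eta r^{p-1})$, so Lemma 5.1 applies to $F_i$ as well.

When $F_0=\sigma_r$, its zero set is $\{t=0\}$, whereas $F_i$ has a zero with $t\ge\eta r/2$. In the third situation,
$$F_0=(t-r)^2(t+2r)+r^{p-1}(y-y_i)\qquad\text{for }|y-y_i|\le\Lambda.$$
Hence $F_i$ vanishes at $(r,y_i+\eta r)$, while $F_0$ is positive on the open disc of radius $\eta r$ about that point. In each situation, the curves are separated by a multiple of $r$.

Let $f_i$ correspond to $F_i$ through (4). The differences $f_i-f_0$ have disjoint supports, and $n\|f_i-f_0\|_2^2\le C\eta^2\log n$. The $\chi^2$-divergence of the uniform mixture of the $\mathrm P_{f_i}$, $i\ge1$, from $\mathrm P_{f_0}$ is therefore $O(\Lambda n^{C\eta^2})$. This tends to zero for small $\eta$. $\square$

*Proof of Theorem 3.1 in case (b).* With $z=x-x_0$ and $h=n^{-1/(2\alpha+2)}$, take
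$$f_0=\kappa_0\{\|z\|^4-(z_1^2-z_2^2)/8\},\qquad f_1=f_0+\eta h^\alpha\chi(z_1/h)\chi(z_2/h).$$
The function $f_0$ is positive on the boundary, and its only critical point at level zero is a nondegenerate saddle at $x_0$. Since $\alpha>2$, we have $f_1\to f_0$ in $C^2$. The last paragraph of the proof of Lemma 2.1 shows that both functions satisfy (A) with exponent $1/2$. For small $\kappa_0$ and $\eta$, both thus belong to $\mathcal F$.

Now $f_0(x_0)=0$, while $f_1>0$ within $\kappa h^{\alpha/2}$ of $x_0$. Since $n\|f_1-f_0\|_2^2\le C\eta^2$, the result follows. $\square$

### 5.3. The lower bound in case (d)

A *configuration* $\omega$ on $m$ columns assigns a real number $\xi_{t,y}$ and a sign $\lambda_{t,y}$ to each $(t,y)\in\{0,\dots,m-1\}\times\mathbb Z$. It is *plain* if all $|\xi_{t,y}|\le1$.

Fix $\xi^*>1$. A configuration has a *trail* from $y_0$ to $y_m$ if there are integers $y_0,\dots,y_m$ with increments in $\{0,1\}$ such that
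$$\xi_{t,y_t}=\xi^*,\qquad\lambda_{t,y_t}=1,\qquad\lambda_{t,y_t+1}=(-1)^{y_{t+1}-y_t}\qquad(0\le t<m),\tag{5}$$
and $|\xi|\le1$ at all other sites.

Under the reference law $\mathsf Q$, all variables are independent, the signs are uniform, and each $\xi$ has the arcsine law on $[-1,1]$. The orthonormal polynomials of a sign are $1$ and $\lambda$. Those of $\xi$ are $1$ and $\sqrt2$ times the Chebyshev polynomials of positive degree. Their finite products $T_{\mathbf k}$ form an orthonormal basis of $L^2(\mathsf Q)$, where $\mathbf k$ lists the degrees and $|\mathbf k|$ is the total degree.

**Proposition 5.2.** *There is $\rho>0$, depending only on $\xi^*$, with the following property. For every $m$, there is a law $\mathsf P$ on configurations on $m$ columns having a trail that starts at $0$, such that*
$$\sum_{\mathbf k\ne0}\rho^{|\mathbf k|}(\mathrm E_{\mathsf P}T_{\mathbf k})^2\le1.\tag{6}$$

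The proposition is proved in Section 5.4. The next two lemmas convert (6) into a total variation bound and configurations into functions.

**Lemma 5.3.** *Let $u_a(\omega)$ be finitely many polynomials, each of degree at most $D$ in at most $D$ variables, with each variable occurring in at most $D$ of them. Suppose that $|u_a|\le1$ whenever all $|\xi|\le\xi^*$. Given $\omega$, let $X_a\sim\mathrm N(\mu u_a(\omega),1)$ be independent. If $0<\mu\le\mu_0(D,\rho)$, the laws of $(X_a)$ under $\mathsf P$ and $\mathsf Q$ are within total variation distance $1/2$.*

*Proof.* Let $\varphi$ be the standard normal density. For $|u|\le1$, we have $\varphi(x-\mu u)=\sum_{k\ge0}s_k(x,u)$, where
$$s_k=\varphi(x)\exp(-\mu|x|-\mu^2/2)\,\frac{\{\mu(|x|+ux)+\mu^2(1-u^2)/2\}^k}{k!}\ge0.$$
Put $m_k(u)=\int s_k\,dx$ and fix $0<q<1/2$. For small $\mu$ and all $k\ge1$,
$$m_k(u)\le q^k\Big[\int\exp\{(2\mu|x|+\mu^2/2)/q\}\varphi(x)\,dx-1\Big]\le q^k.$$
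Hence $p_0=s_0/m_0$ and $p_k=q^{-k}\{s_k+(q^k-m_k)p_0\}$ are probability densities, and $p_k$ is a polynomial of degree at most $2k$ in $u$. Their mixture with weights $q^k$ for $k\ge1$, and the remaining weight on $p_0$, equals $\varphi(x-\mu u)$.

We may thus draw independent indices $N_a$ with these weights, independently of $\omega$, and then draw $X_a$ from $p_{N_a}(\cdot,u_a(\omega))$. Given $(N_a)$, the expectation of a statistic with values in $[-1,1]$ is a polynomial in $\omega$. Its $L^2(\mathsf Q)$-norm is at most one. Its degree in a variable $v$ is at most $d_v=2D\sum N_a$, where the sum is over the $u_a$ containing $v$. By the Cauchy–Schwarz and Jensen inequalities, twice the total variation distance is at most
$$\Big\{\sum_{\mathbf k\ne0}\mathrm P(d_v\ge k_v\text{ for all }v)\,(\mathrm E_{\mathsf P}T_{\mathbf k})^2\Big\}^{1/2}.$$
The event in this display forces a fixed set of at most $D|\mathbf k|$ of the $N_a$ to have sum at least $|\mathbf k|/(2D^2)$. Since $\mathrm E(2q)^{-N_a}\le2$, its probability is at most $\{2^D(2q)^{1/(2D^2)}\}^{|\mathbf k|}$. For small $q$ this is at most $\rho^{|\mathbf k|}$, and (6) applies. $\square$

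**Lemma 5.4.** *There are $\xi^*>1$, $C_0>0$ and smooth functions $G_\omega$ on $[0,m-1]\times\mathbb R$, defined whenever all $|\xi|\le\xi^*$, with the following properties.*

*(i) The derivatives of each order, including order zero, are bounded uniformly in $m$ and $\omega$. On each unit lattice square, $G_\omega$ is a polynomial of bounded degree in the variables at sites within a bounded distance, with coefficients that are functions of $(t,y)$.*

*(ii) If $\omega$ is plain or has a trail, then $\partial_tG_\omega\ge-C_0|\partial_yG_\omega|$.*

*(iii) If $\omega$ is plain, then $G_\omega\le1$. If it has a trail, then $\max_{y\in[y_t,y_t+1]}G_\omega(t,y)\ge3$ for every integer $t\in[0,m-1]$.*

*Proof.* Let $S$ be smooth, zero on $(-\infty,0]$ and one on $[1/4,\infty)$, with $S'>0$ in between. Choose a smooth nonzero $\beta$ with compact support in $(0,1/4)$, such that $0\le\beta\le S'$ and $|\beta'|\le S'/2$. Put
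$$\xi^*=3/\max\beta,\qquad S_\xi=S+\xi\beta,\qquad R_\xi(u)=S_\xi(u)-S(u-1/2).$$
The profile $R_\xi$ is supported in $[0,3/4]$. For $|\xi|\le1$, we have $S_\xi'\ge S'/2$ and $0\le S_\xi\le1$. On the other hand, $\max R_{\xi^*}\ge3$.

At integer $t$, set $G_\omega(t,y)=\sum_kR_{\xi_{t,k}}(y-k)$. Call the pair of rows $(k,k+1)$ *active* if $(\lambda_{t,k},\lambda_{t,k+1})=(1,-1)$. Active pairs are disjoint. By (5), the upper row of an active pair never carries the trail.

Pass from $t$ to $t+1$ in four stages of length $1/4$. In each stage, a translate $\tau$ of $S$ increases from zero to one. During the first three stages only active pairs change. For such a pair, put $u=y-k\in[0,2]$, $\xi=\xi_{t,k}$ and $\xi'=\xi_{t,k+1}$.

1. *Fill the valley.* Let $G=R_\xi(u)+R_{\xi'}(u-1)+\tau\{S(u-1/2)-S_{\xi'}(u-1)\}$. The term in braces is nonnegative when $|\xi'|\le1$, so $\partial_tG\ge0$.
2. *Slide the slope.* Let $G=S_\xi(u-\tau)-S(u-3/2)$. The derivatives of the two terms have disjoint supports, so $|\partial_tG|\le C|\partial_yG|$.
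3. *Grow a new ridge.* Let $G=\tau R_0(u)+R_\xi(u-1)$. Again $\partial_tG\ge0$.
4. *Reset.* Every row $k$ now carries some profile $R_{\zeta_k}$. Replace its parameter by $(1-\tau)\zeta_k+\tau\xi_{t+1,k}$.

For a configuration with a trail, (5) shows that $\zeta_k=\xi^*$ exactly when $k=y_{t+1}$. That row does not change in the last stage. In every other row, and in every row of a plain configuration, both parameters lie in $[-1,1]$. There $|\partial_tG|\lesssim\beta(y-k)\lesssim|\partial_yG|$. This proves (ii).

The stages join smoothly, and (iii) follows from the formulas. For fixed signs, $G_\omega$ is locally affine in nearby $\xi$'s, and any function of finitely many signs is a polynomial. This gives (i). $\square$

*Proof of Theorem 3.1 in case (d).* Put $h=n^{-1/(2\alpha+2)}$ and $r=h^{\alpha/p}=r_n$, so that $h\ll r$. With $m=\lceil2r/h\rceil+1$ and $y\in[-\pi,\pi)$, define
$$F_\omega(t,y)=\sigma_r(t)+\eta r^p\chi(t/r)\,\chi(y/(4r))\,G_\omega((t+r)/h,\,y/h).$$
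The Hölder norm is bounded because $r^p=h^\alpha$.

Let $\omega$ be plain or have a trail. By Lemma 5.4(ii), at every point $G_\omega$ has a nonnegative derivative in one of the directions $(1,\pm C_0)$. The derivative of $F_\omega$ in that direction is at least $r^{p-1}-C\eta r^{p-1}\ge r^{p-1}/2$. Also $|F_\omega-\sigma_r|\le C\eta r^p$. Lemma 5.1 therefore shows that the associated function $f_\omega$ belongs to $\mathcal F$.

If $\omega$ is plain, $F_\omega$ has no zero with $t<-\eta r$. Suppose instead that it has a trail starting at $0$. For large $n$, some column corresponds to a value $t\in[-1.4\eta r,-1.3\eta r]$. Both cutoffs equal one where the trail meets this column. Since $\sigma_r(t)\ge2r^{p-1}t$ there, some point of the column has
$$F_\omega\ge-2.8\eta r^p+3\eta r^p>0.$$
Thus $F_\omega$ has a zero with $t\le-1.3\eta r$. The curves arising under $\mathsf Q$ and under $\mathsf P$ are consequently separated by a multiple of $r$.

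Let $f_*$ correspond to $\sigma_r$. On the image of each lattice square, $f_\omega-f_*$ lies in a fixed linear space of bounded dimension. Its $L^2$-norm there is at most $C\eta r^ph=C\eta n^{-1/2}$. Choose orthonormal bases $\psi_a$ of these spaces. The statistics $X_a=\sqrt n\int\psi_a\,(dY-f_*dx)$ are sufficient, and they have the form in Lemma 5.3 with a fixed $D$ and $\mu=C\eta$. Taking $\eta$ small completes the proof. $\square$

*Proof of Theorem 4.1.* Part (i) follows from Theorem 3.2 and Markov's inequality. Outside case (b), the error bounds in its proof hold with probability $1-O(1/n)$, so a constant suffices. For (ii), apply Theorem 3.1 to any member of the region. Its error is at most the diameter whenever the region covers the true curve. $\square$

### 5.4. Proof of Proposition 5.2

We first record a hypercontractive inequality of the type due to Bonami [6]. A polynomial $H$ of degree at most $K$ satisfies
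$$\|H\|_{L^8(\mathsf Q)}\le9^K\|H\|_{L^2(\mathsf Q)}.\tag{7}$$
To see this, let $\mathcal N$ multiply $T_{\mathbf k}$ by $3^{-|\mathbf k|}$. If $u$ is a centered function of one variable with $L^2$-norm $s$, then $|\mathcal Nu|\le s/2$ by the Cauchy–Schwarz inequality. Hence, for a constant $a$,
$$\mathrm E(a+\mathcal Nu)^4\le a^4+\tfrac32a^2s^2+\tfrac12|a|s^3+\tfrac1{16}s^4\le(a^2+s^2)^2.$$
Contractivity from $L^2$ to $L^4$ passes to products by Minkowski's inequality, so $\|H\|_{L^4}\le3^K\|H\|_{L^2}$. Applying this also to $H^2$ gives (7).

Associate with a law $\mathsf P$ the formal series $1+\Phi=\sum_{\mathbf k}(\mathrm E_{\mathsf P}T_{\mathbf k})T_{\mathbf k}$. Identify a function in $L^2(\mathsf Q)$ with its expansion, and put
$$\Big\langle\sum a_{\mathbf k}T_{\mathbf k},\sum a'_{\mathbf k}T_{\mathbf k}\Big\rangle_\rho=\sum\rho^{|\mathbf k|}a_{\mathbf k}a'_{\mathbf k}.$$
The series of a product law is the product of the series, and inner products factor over disjoint sets of variables. Inequality (6) says that $\|\Phi\|_\rho\le1$.

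*Step 1: The induction hypothesis.* Choose a small $\varepsilon_0>0$, and put $\ell_0=\lceil\varepsilon_0^{-2}\rceil$, $\rho_0=\varepsilon_0^4$ and $b_0=0$. With $L_j=\log(1/\varepsilon_j)$ and $w_j=2\lceil L_j^5\rceil$, define
$$\varepsilon_{j+1}=\varepsilon_j^{3/2},\quad\ell_{j+1}=2^{w_j}\ell_j,\quad\rho_{j+1}=\rho_j\exp(-2^{-j-1}),\quad b_{j+1}=b_j+\varepsilon_j^{1/2}.$$
Constants in this proof depend on neither $j$ nor $\varepsilon_0$. For small $\varepsilon_0$, we have $\varepsilon_j+2b_j\le1/2$, $\rho_j\ge\rho_0/3\ge\varepsilon_j^5$ and $2^j\le L_j^2$. The sequence $\varepsilon_j^2\ell_j$ is increasing and at least one.

A *bridge* of level $j$ is a pair of integers $e=(y,z)$ with
$$|z-y-\ell_j/2|\le2^{-j-1}\ell_j.$$
Its *window* is the set of rows $[y,y+\ell_j]$. For two bridges $e=(y,z)$ and $e'=(y',z')$, let
$$\iota_j(e,e')=\mathbb 1\{|y-y'|\le\varepsilon_j^2\ell_j\}+\mathbb 1\{|z-z'|\le\varepsilon_j^2\ell_j\}.$$
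For each bridge we construct a law $\mathsf P_e$ on $\ell_j$ columns, with series $1+\Phi_e$, having three properties. It almost surely has a trail from $y$ to $z$. It is the product of a law inside the window and $\mathsf Q$ outside. Finally,
$$1+|\langle\Phi_e,\Phi_{e'}\rangle_\rho|\le\exp\{\varepsilon_j+b_j\iota_j(e,e')\}\qquad\text{for all }\rho\le\rho_j.\tag{8}$$
In particular, $\|\Phi_e\|_\rho\le1$. The proposition follows with $\rho=\rho_0/3$, by taking $\ell_j\ge m$ and keeping the first $m$ columns.

For $j=0$, choose any path from $y$ to $z$, impose (5), and give all other variables their $\mathsf Q$-law. The Chebyshev polynomial of degree $k$ is at most $(2\xi^*)^k$ at $\xi^*$. Thus $\|\Phi_e\|_{\rho_0}^2\le(1+C\rho_0)^{3\ell_0}-1\le\varepsilon_0$, which gives (8).

Assume the construction at level $j$, and drop that index from $\varepsilon,\ell,b,L,w,\iota$. Unless marked otherwise, norms and inner products now refer to an arbitrary $\rho\le\rho_{j+1}$. Write $e\sim e'$ if the windows meet, that is, if $|y-y'|\le\ell$.

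Let $K=\lceil2^{j+2}L\rceil\lesssim L^3$, and split $\Phi_e=\Phi_e^{\le}+\Phi_e^{>}$ into the terms of degree at most $K$ and greater than $K$. Then
$$\|\Phi_e^{>}\|^2\le(\rho_{j+1}/\rho_j)^K\le\varepsilon^2.\tag{9}$$
Series without constant terms in disjoint variables are orthogonal. Therefore (8) and (9) give
$$\max\big\{|\langle\Phi_e,\Phi_{e'}\rangle|,\ |\langle\Phi_e^{\le},\Phi_{e'}^{\le}\rangle|\big\}\le\{3\varepsilon+\iota(e,e')\}\,\mathbb 1\{e\sim e'\}.\tag{10}$$

*Step 2: An unpredictable skeleton.* Let $B=(y,z)$ be a bridge of level $j+1$. Put $N=2^w$ and $a=2^{-j-3}$, and note that $a\ell\ge1$. With independent $U_{s,k}$ uniform on $[0,1]$, define for $0\le i\le N$
$$Y_i=\Big\lfloor y+\frac{i(z-y)}N+\frac{a\ell}w\sum_{s=0}^{w-1}\sum_{k=1}^{2^{w-s}-1}U_{s,k}\,(2^s-|i-k2^s|)_+\Big\rfloor.$$
Then $Y_0=y$ and $Y_N=z$. Each inner sum is 1-Lipschitz in $i$, so
$$|Y_i-Y_{i-1}-\ell/2|\le2^{-j-2}\ell+a\ell+1\le2^{-j-1}\ell.$$
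Thus $e_i=(Y_{i-1},Y_i)$ is a bridge of level $j$, and its window lies in that of $B$.

Let $\mathcal G_i$ be generated by the $U_{s,k}$ with $(k-1)2^s<i$. It determines $Y_0,\dots,Y_i$, and $\mathcal G_0$ is trivial. For $0\le i_0<i<N$, put $D=\min(i-i_0,N-i)$. Take the largest $2^s\le\max(1,D/2)$ and the integer $k$ nearest to $i/2^s$. The corresponding hat function is supported in $[i_0,N]$ and is at least $D/8$ at $i$. Its coefficient is independent of $\mathcal G_{i_0}$. Consequently, for all $x$ and $u\ge1$,
$$\mathrm P(|Y_i-x|\le u\mid\mathcal G_{i_0})\le\frac{\Gamma u}{\ell\min(i-i_0,N-i)},\qquad\Gamma=\frac{24w}a\lesssim L^7.\tag{11}$$

Divide the $N\ell$ columns into $N$ slabs of length $\ell$. Put $\pi_i=\Gamma/\min(i,N+1-i)$, so that $\sum_i\pi_i\lesssim L^{12}$. Call slab $i$ *inner* if $\sqrt N<i\le N-\sqrt N$. For an inner slab and any fixed bridge $e$, (11) gives
$$\mathrm P(e_i\sim e)\le2\pi_i,\qquad\mathrm E\,\iota(e_i,e)\le4\varepsilon^2\pi_i,\qquad\pi_i\lesssim L^72^{-L^5}.\tag{12}$$

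*Step 3: Cancelling the mean.* For an inner slab $i$ and a possible value $e$ of $e_i$, define
$$H_e=\mathrm E\big[\Phi_{e_i}^{\le}\,\mathbb 1\{e_i\not\sim e\}\big],$$
where the expectation is over the skeleton. This is a centered polynomial of degree at most $K$, in variables of slab $i$ outside the window of $e$. By (12),
$$\|H_e\|_{L^2(\mathsf Q)}^2\le\rho_j^{-K}\|H_e\|_{\rho_j}^2\le2\pi_i\rho_j^{-K}\le\pi_i\exp(CL^4).$$
Let $\bar H_e$ be $H_e\mathbb 1\{|H_e|\le1/2\}$ minus its $\mathsf Q$-mean. Then $|\bar H_e|\le1$. By (7) and the last bound in (12),
$$\|\bar H_e-H_e\|\le\|\bar H_e-H_e\|_{L^2(\mathsf Q)}\le8\|H_e\|_{L^8(\mathsf Q)}^4\le\pi_i^2\exp(CL^4)\le\varepsilon^2\pi_i.\tag{13}$$
Together with (10) and (12), this shows that for every bridge $e'$,
$$\|\bar H_e\|^2\lesssim\varepsilon\pi_i,\qquad|\langle\bar H_e,\Phi_{e'}\rangle|\lesssim\varepsilon\pi_i.\tag{14}$$
For the other slabs put $\bar H_e=0$.

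The measure $(1-\bar H_e)\,d\mathsf P_e$ is a probability law, and it has a trail with the same endpoints as $\mathsf P_e$. Its series is $1+\Psi_{i,e}$, where
$$\Psi_{i,e}=\Phi_e-\bar H_e-\Phi_e\bar H_e.$$
Define $\mathsf P_B$ by drawing the skeleton and then filling the slabs independently, using this law with $e=e_i$ in slab $i$. The trails join, and nothing outside the window of $B$ is altered. It remains to prove (8) at level $j+1$.

The purpose of the tilt is the bound
$$\|\mathrm E\Psi_{i,e_i}\|^2\lesssim\varepsilon^2\pi_i\qquad\text{for inner slabs}.\tag{15}$$
To prove it, let $e,\tilde e$ be independent copies of $e_i$. Then
$$\mathrm E\Psi_{i,e}=\mathrm E\Phi_e^{>}+\mathrm E[\Phi_e^{\le}\mathbb 1\{e\sim\tilde e\}]-\mathrm E[\Phi_e\Phi_{\tilde e}^{\le}\mathbb 1\{e\not\sim\tilde e\}]-\mathrm E[(1+\Phi_e)(\bar H_e-H_e)].$$
The first term has squared norm at most $2\varepsilon^2\pi_i$, by (9), (12) and orthogonality. The second and fourth have norms $O(\pi_i)$, by (12) and (13).

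Write the squared norm of the third term as an expected inner product with an independent pair $(e',\tilde e')$. This inner product is at most one in absolute value. It vanishes unless each of the two new windows meets one of the two old ones, which has probability at most $(4\pi_i)^2$. Since $\pi_i\le\varepsilon^2$, (15) follows.

*Step 4: Closing the induction.* Take bridges $B,B'$ of level $j+1$ with independent skeletons $Y,Y'$, and mark objects belonging to $B'$ by primes. Then
$$1+\langle\Phi_B,\Phi_{B'}\rangle=\mathrm E\prod_{i=1}^N(1+c_i),\qquad c_i=\langle\Psi_{i,e_i},\Psi'_{i,e_i'}\rangle.$$
We claim that
$$|c_i-\langle\Phi_{e_i},\Phi_{e_i'}\rangle|\lesssim\varepsilon\big(\pi_i+\mathbb 1\{e_i\sim e_i'\}\big).\tag{16}$$
Only inner slabs need to be considered. The term $\langle\Phi_{e_i}\bar H_{e_i},\Phi_{e_i'}\rangle$ and its mirror image vanish unless $e_i\sim e_i'$, and they are $O(\sqrt{\varepsilon\pi_i})=O(\varepsilon)$. All other terms in the difference are $O(\varepsilon\pi_i)$ by (14).

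Let $I_i=\mathbb 1\{|Y_i-Y_i'|\le\varepsilon^2\ell\}$ and $J_i=\mathbb 1\{|Y_i-Y_i'|\le2\ell\}$. Skeleton increments lie in $[0,\ell]$, so $e_i\sim e_i'$ implies $J_{i-1}=J_i=1$. For a suitable constant $C$, put
$$X_i=2I_i+C\varepsilon(\pi_i+J_i),\qquad X=\sum_{i=1}^{N-1}X_i.$$
By (8), (10) and (16),
$$\prod_i(1+|c_i|)\le\exp\{b(I_0+I_N)+X\},\qquad\sum_i|c_i|\le I_0+I_N+X.\tag{17}$$

Each $X_i$ is at most $3$. Hence (11) gives, for every $i_0$,
$$\sum_{i_0<i<N}\mathrm E\big[\exp(X_i)-1\mid\mathcal G_{i_0},Y'\big]\le C\varepsilon L^{12}=:\vartheta.$$
As in Khasminskii's lemma, expand $\exp(X)=\prod_i\{1+(\exp(X_i)-1)\}$ and condition successively. The products of $k$ factors have total expectation at most $\vartheta^k$. Also $\sum_i\mathrm EX_i^2\lesssim\varepsilon^2L^{14}$ by (11). It follows that
$$\mathrm E\exp(X)\le1+2\vartheta,\qquad\mathrm E\{\exp(X)-1-X\}\lesssim\varepsilon^2L^{24}.\tag{18}$$

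Note that $I_0+I_N\le\iota_{j+1}(B,B')$. If $\iota_{j+1}(B,B')\ge1$, then (17), (18) and $2\vartheta\le\varepsilon^{1/2}$ give
$$1+|\langle\Phi_B,\Phi_{B'}\rangle|\le\exp\{(b+\varepsilon^{1/2})\,\iota_{j+1}(B,B')\},$$
as required.

If $\iota_{j+1}(B,B')=0$, both pairs of endpoints are more than $\varepsilon^3N\ell\ge2\sqrt N\ell$ apart. In every slab that is not inner, the two windows are then disjoint, so $c_i=0$. For an inner slab, independence of the skeletons and (15) give $|\mathrm Ec_i|\lesssim\varepsilon^2\pi_i$. Therefore, by (17) and (18),
$$|\langle\Phi_B,\Phi_{B'}\rangle|\le\sum_i|\mathrm Ec_i|+\mathrm E\{\exp(X)-1-X\}\le C\varepsilon^2L^{24}\le\varepsilon^{3/2}.$$
This is (8) at level $j+1$. Every smallness requirement above holds for all $\varepsilon\le\varepsilon_0$ once $\varepsilon_0$ is small enough, so the induction is complete. $\square$
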